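# A Short Proof of Convergence for Manifold Filter-Combine Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold Filter-Combine Networks (MFCNs) can be implemented on $n$ points sampled from a $d$-dimensional manifold. Johnson et al. (2024) bound the resulting error by $\mathcal O((\log(n)/n)^{1/(d+4)})$, with linear dependence on depth for normalized weights. We give a short proof that uses a Taylor expansion, Bernstein's inequality and the spectral theorem for symmetric matrices. It needs no convergence theory for graph eigenvalues or eigenvectors, and it removes one term from the bound. We also show that the bandlimit hypothesis cannot in general be restricted to the input layer, and that it can be when the filters decay.

## 1. Introduction

Data supported on graphs and manifolds are the subject of geometric deep learning (Bronstein et al., 2017). On both kinds of domain, a Laplacian supplies a notion of frequency, and hence of convolution. When a manifold is known only through samples, a manifold neural network has to be run on a graph built from them, and one wants to know what error this introduces.

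Wang et al. (2022) studied the convergence of such schemes, and Chew et al. (2023) studied its rate. Johnson et al. (2024, 2025) introduced the general class of MFCNs and gave a bound that is linear in the depth. These analyses match eigenvectors of the graph with eigenfunctions of the manifold, so they rest on spectral convergence theorems. In another line of work, Levie et al. (2021) bounded the error of a Lipschitz filter by the error of the Laplacian itself, in an abstract sampling framework. More recently, Tandon et al. (2026) proved consistency results for networks on Hilbert bundles.

In this note, we prove the filter theorem and the network theorem of Johnson et al. (2024) without spectral convergence. A sampled eigenfunction nearly satisfies the eigenvalue equation on the graph, so a Lipschitz filter acts on it nearly as a scalar. The complete argument is in Appendices A–C.

The ingredients are known. Lemma 4 is the classical pointwise consistency estimate (Hein et al., 2007; Calder and García Trillos, 2022, Theorem 3.3), which we prove in full. Lemma 5 is the mechanism behind the transferability inequality of Levie et al. (2021). The induction over layers follows Johnson et al. (2024). Our contributions are the observation that these suffice, a seminorm estimate that controls all layers by the input, and a separate analysis of the bandlimit hypothesis (Theorem 3).

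## 2. Background

### 2.1 Spectral Filters on Graphs

Let $\mathbf L$ be a symmetric positive semidefinite matrix, such as a graph Laplacian. For $w:[0,\infty)\to\mathbb R$, the matrix $w(\mathbf L)$ acts as multiplication by $w(\nu)$ on the eigenspace of each eigenvalue $\nu$. We call $w$ *admissible* if $|w|\le1$ and $w$ is $1$-Lipschitz. In that case $w(\mathbf L)$ has operator norm at most one.

### 2.2 Consistency in Manifold Learning

*Pointwise consistency* says that the graph Laplacian and the manifold Laplacian nearly agree on a fixed smooth function. *Spectral consistency* says that their eigenvalues and eigenvectors are close, and is considerably harder. The spectral rates of Calder and García Trillos (2022), on which the original proof depends, combine three steps: a priori spectral bounds obtained from discretization and interpolation maps, pointwise consistency, and a Davis–Kahan type argument. We need only the second.

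## 3. Methods

### 3.1 Spectral Filters on Manifolds

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$, and write $L^2=L^2(\mu)$. The operator
$$
\mathcal Lu=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla u)=-\frac\rho2\Delta u-\nabla\rho\cdot\nabla u
$$
has an orthonormal basis of smooth eigenfunctions $\phi_i$, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and $\phi_1=1$. Put
$$
\widehat f(i)=\langle f,\phi_i\rangle_{L^2},\qquad w(\mathcal L)f=\sum_i w(\lambda_i)\widehat f(i)\phi_i .
$$
We say that $f$ is *$\kappa$-bandlimited* if $\widehat f(i)=0$ for $i>\kappa$. Our bounds involve the seminorm
$$
[f]=\min_{b\in\mathbb R}\|f-b\|_{L^2}=\Big(\sum_{i\ge2}\widehat f(i)^2\Big)^{1/2}\le\|f\|_{L^2}.
$$

### 3.2 Manifold Filter-Combine Networks

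An MFCN starts from finitely many inputs $f^{(0)}_k=f_k$. Each layer filters its signals, combines channels, combines filters, applies a $1$-Lipschitz activation, and relabels the outputs. Composing these steps gives
$$
f^{(t+1)}_{(j,k)}=\sigma^{(t)}\Big(\sum_{p,q}\alpha^{(t,k)}_{j,p}\,\theta^{(t,p)}_{q,k}\;w^{(t)}_{p,q}(\mathcal L)f^{(t)}_q\Big),\tag{1}
$$
where the pairs $(j,k)$ index the channels of the next layer. We do not assume that $\sigma^{(t)}(0)=0$. The size of the weights is measured by
$$
A_t=\max_{j,k}\sum_{p,q}\big|\alpha^{(t,k)}_{j,p}\,\theta^{(t,p)}_{q,k}\big| .
$$
This is at most the product $A_1^{(t)}A_2^{(t)}$ used by Johnson et al. (2024).

### 3.3 Convergence on Point Clouds

Let $x_1,x_2,\ldots$ be i.i.d. with law $\mu$, and let $\epsilon\asymp(\log(n)/n)^{1/(d+4)}$. The Laplacian of the $\epsilon$-graph on $x_1,\ldots,x_n$ is
$$
(\mathbf L_n\mathbf x)(j)=\frac{d+2}{v_d\,n\,\epsilon^{d+2}}\sum_{i:\,|x_i-x_j|<\epsilon}\big(\mathbf x(j)-\mathbf x(i)\big),
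$$
where $v_d$ is the volume of the unit ball in $\mathbb R^d$. Set
$$
P_nf=(f(x_j))_{j=1}^n,\qquad \|\mathbf x\|_n^2=\frac1n\sum_{j=1}^n\mathbf x(j)^2 .
$$
The discrete network starts from $\mathbf x^{(0)}_k=P_nf_k$ and applies (1) with $\mathbf L_n$ in place of $\mathcal L$.

Johnson et al. put the factor $n^{-1/2}$ in $P_n$ and use the Euclidean norm. We put it in the norm so that sampling commutes with the activation, which their proof also uses. For filters, and for activations such as ReLU or $|\cdot|$, the two conventions give identical errors.

Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal M$, $\rho$ and the constants in the choice of $\epsilon$, and $n$ is large in terms of the same data. Subscripts indicate further dependence. We denote the error of one filter by
$$
\mathcal E(w,f)=\|w(\mathbf L_n)P_nf-P_nw(\mathcal L)f\|_n .
$$

**Theorem 1.** *With probability at least $1-2\kappa n^{-10}$, every admissible $w$ and every $\kappa$-bandlimited $f$ satisfy*
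$$
\mathcal E(w,f)\le C_\kappa\,\epsilon\,[f].
$$

**Theorem 2.** *On the same event, the following holds for every MFCN with admissible filters. If the signals being filtered, $f^{(t)}_k$ for $0\le t<\ell$, are $\kappa$-bandlimited, then*
$$
\max_k\|\mathbf x^{(\ell)}_k-P_nf^{(\ell)}_k\|_n\le C_\kappa\,\ell\,A_0\cdots A_{\ell-1}\;\epsilon\,\max_k[f_k].\tag{2}
$$

Since $[f]\le\|f\|_{L^2}$, these imply the two bounds of Johnson et al. (2024), with probability $1-\mathcal O(n^{-9})$. The additional term $(\log(n)/n)^{1/4}\|f\|_{L^4}$ in those bounds is not needed. If all $A_t\le1$, then (2) is linear in the depth and independent of the width.

The hypothesis of Theorem 2 needs a comment. The original statement places the bandlimit on the $f_k$, without a layer index, while its proof applies the filter theorem in every layer. Theorem 2 states the hypothesis that this requires. The next result shows that the statement is false if only the inputs are assumed bandlimited, and gives what remains true in that case. It is proved in Appendix D and is not used for Theorems 1 and 2.

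**Theorem 3.** *Consider MFCNs with admissible filters and $\kappa$-bandlimited inputs, with no assumption on the hidden signals.*

*(i) There is a fixed two-layer network on the circle whose error is at least $c\,\epsilon^{3/4}$ with probability $1-\mathcal O(n^{-9})$. In particular, its error is not $\mathcal O(\epsilon+(\log(n)/n)^{1/4})$.*

*(ii) Fix a network in which, for each filter $w$, the function $(1+\lambda)^{2d+2}w(\lambda)$ is bounded by $B$ and is $B$-Lipschitz. Then (2) holds with probability $1-\mathcal O(n^{-9})$, with $C_{\kappa,B}$ in place of $C_\kappa$.*

*(iii) For every fixed network, the left side of (2) tends to zero almost surely.*

Part (ii) covers $e^{-\lambda}$, the wavelet $e^{-\lambda}-e^{-2\lambda}$, and all compactly supported admissible filters.

## Appendix A. Auxiliary Results

Let $\operatorname{Lip}(u)$ be the Lipschitz constant of $u$ for the distance in $\mathbb R^D$, so that $\operatorname{Lip}(u)\le C\|u\|_{C^1}$. Define the averaged graph Laplacian
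$$
\mathcal L_\epsilon u(x)=\frac{d+2}{v_d\,\epsilon^{d+2}}\int_{|y-x|<\epsilon}\big(u(x)-u(y)\big)\,d\mu(y).
$$

**Lemma 4.** *(a) If $u\in C^3(\mathcal M)$, then $\|\mathcal L_\epsilon u-\mathcal Lu\|_\infty\le C\epsilon\|u\|_{C^3}$.*

*(b) For each Lipschitz $u$, with probability at least $1-2n^{-10}$, we have $\|\mathbf L_nP_nu-P_n\mathcal L_\epsilon u\|_n\le C\epsilon\operatorname{Lip}(u)$.*

**Proof.** (a) Assume $\|u\|_{C^3}=1$ and fix $x$. We use tangent-plane coordinates, as in Coifman and Lafon (2006). Within a fixed distance of $x$, the points of $\mathcal M$ have the form $y=x+z+h(z)$, where $z\in T_x\mathcal M$, $h(z)\perp T_x\mathcal M$, $h(0)=0$ and $Dh(0)=0$. By compactness, this distance and the bounds on the derivatives of $h$ are uniform in $x$.

The metric in these coordinates is $I+Dh^\top Dh=I+\mathcal O(|z|^2)$. Hence the gradient and Laplacian at $x$ are the Euclidean ones at $z=0$, and
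$$
d\mu=\big(\rho(x)+\nabla\rho(x)\cdot z+\mathcal O(|z|^2)\big)\,dz .
$$
Since $|y-x|^2=|z|^2+|h(z)|^2$, the region $|y-x|<\epsilon$ lies between the balls $|z|<\epsilon-C\epsilon^3$ and $|z|<\epsilon$. The shell between them has volume $\mathcal O(\epsilon^{d+2})$, and $u(y)-u(x)=\mathcal O(\epsilon)$ on it. Taylor's theorem therefore gives, with all coefficients evaluated at $x$,
$$
\begin{aligned}
\int_{|y-x|<\epsilon}\big(u(y)-u(x)\big)\,d\mu(y)
&=\int_{|z|<\epsilon}\Big(\nabla u\cdot z+\tfrac12z^\top D^2u\,z\Big)\big(\rho+\nabla\rho\cdot z\big)\,dz+\mathcal O(\epsilon^{d+3})\\
&=\frac{v_d\,\epsilon^{d+2}}{d+2}\Big(\frac\rho2\Delta u+\nabla\rho\cdot\nabla u\Big)+\mathcal O(\epsilon^{d+3}).
\end{aligned}
$$
In the second line, odd terms integrate to zero and $\int_{|z|<\epsilon}z_iz_j\,dz=\delta_{ij}v_d\epsilon^{d+2}/(d+2)$. This proves (a).

(b) Assume $\operatorname{Lip}(u)=1$ and condition on $x_j$. Then $(\mathbf L_nP_nu)(j)=\frac1n\sum_{i\ne j}Y_i$, where the variables
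$$
Y_i=\frac{d+2}{v_d\,\epsilon^{d+2}}\,\mathbf 1_{\{|x_i-x_j|<\epsilon\}}\big(u(x_j)-u(x_i)\big)
$$
are i.i.d. with mean $\mathcal L_\epsilon u(x_j)$. They are bounded by $C\epsilon^{-d-1}$ and are nonzero with probability at most $C\epsilon^d$. Thus $|\mathbb EY_i|\le C/\epsilon$ and $\mathbb EY_i^2\le C\epsilon^{-d-2}$. For $K\ge1$, Bernstein's inequality gives
$$
\mathbb P\Big(\Big|\sum_{i\ne j}(Y_i-\mathbb EY_i)\Big|>Kn\epsilon\Big)
\le2\exp\Big(-\frac{cK^2n^2\epsilon^2}{n\epsilon^{-d-2}+Kn\epsilon^{-d}}\Big)\le2e^{-cKn\epsilon^{d+4}} .
$$
Since $n\epsilon^{d+4}\ge c\log n$, this is at most $2n^{-11}$ for a large constant $K$. Having $n-1$ summands rather than $n$ changes the mean by at most $C/(n\epsilon)\le C\epsilon$. A union bound over $j$ finishes the proof. ∎

**Lemma 5.** *If $w$ is $1$-Lipschitz, then for all $\lambda\ge0$ and $\mathbf x\in\mathbb R^n$,*
$$
\|w(\mathbf L_n)\mathbf x-w(\lambda)\mathbf x\|_n\le\|\mathbf L_n\mathbf x-\lambda\mathbf x\|_n .
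$$

**Proof.** Expand $\mathbf x$ in an orthonormal eigenbasis of $\mathbf L_n$. A coefficient with eigenvalue $\nu$ is multiplied by $w(\nu)-w(\lambda)$ on the left and by $\nu-\lambda$ on the right, and $|w(\nu)-w(\lambda)|\le|\nu-\lambda|$. ∎

## Appendix B. The Proof of Theorem 1

Apply both parts of Lemma 4 to $\phi_1,\ldots,\phi_\kappa$, and then use Lemma 5. With probability at least $1-2\kappa n^{-10}$, for all $i\le\kappa$ and all $1$-Lipschitz $w$,
$$
\mathcal E(w,\phi_i)=\|(w(\mathbf L_n)-w(\lambda_i))P_n\phi_i\|_n\le\|\mathbf L_nP_n\phi_i-P_n\mathcal L\phi_i\|_n\le C\epsilon\|\phi_i\|_{C^3}.\tag{3}
$$
Moreover, $\mathcal E(w,\phi_1)=0$, because both Laplacians vanish on constants. By the triangle and Cauchy–Schwarz inequalities,
$$
\mathcal E(w,f)\le\sum_{i=2}^\kappa|\widehat f(i)|\,\mathcal E(w,\phi_i)\le C\Big(\sum_{i=2}^\kappa\|\phi_i\|_{C^3}^2\Big)^{1/2}\epsilon\,[f].\qquad∎
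$$

## Appendix C. The Proof of Theorem 2

Let
$$
e_t=\max_k\|\mathbf x^{(t)}_k-P_nf^{(t)}_k\|_n,\qquad
\delta_t=\max_{p,q}\mathcal E\big(w^{(t)}_{p,q},f^{(t)}_q\big),\qquad
s_t=\max_k\big[f^{(t)}_k\big].
$$
For admissible $w$, we have $\|w(\mathbf L_n)\mathbf x-P_nw(\mathcal L)f\|_n\le\|\mathbf x-P_nf\|_n+\mathcal E(w,f)$. The activation is $1$-Lipschitz and commutes with $P_n$, so (1) gives
$$
e_0=0,\qquad e_{t+1}\le A_t(e_t+\delta_t).\tag{4}
$$
Filters do not increase $[\,\cdot\,]$, since $|w|\le1$. Activations do not increase it either, since $\|\sigma(g)-\sigma(b)\|_{L^2}\le\|g-b\|_{L^2}$ for every constant $b$. Hence $s_{t+1}\le A_ts_t$, and Theorem 1 gives
$$
\delta_t\le C_\kappa\,\epsilon\,s_t\le C_\kappa\,\epsilon\,A_0\cdots A_{t-1}\,s_0 .
$$
Induction in (4) now yields $e_\ell\le C_\kappa\,\ell\,A_0\cdots A_{\ell-1}\,\epsilon\,s_0$. ∎

## Appendix D. A Counterexample and Extension to General Hidden Signals

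Here we prove Theorem 3. The recursion (4) and the bound $s_{t+1}\le A_ts_t$ did not use a bandlimit, so both remain available.

### D.1 The Proof of Part (i)

Let $\mathcal M$ be the unit circle in $\mathbb R^2$, with angle $\vartheta$ and uniform density. Then $\mathcal L=-\frac1{4\pi}\partial_\vartheta^2$ has spectrum $\Lambda=\{k^2/(4\pi):k\ge0\}$. Take one channel, unit weights, activation $|\cdot|$ and input $\cos\vartheta$. Let the first filter be identically $1$, and let the second be
$$
w(\lambda)=\min\{1,\operatorname{dist}(\lambda,\Lambda)\}.
$$
Both are admissible. Since $w(\mathcal L)=0$, the error after two layers is $\|w(\mathbf L_n)P_ng\|_n$, where $g=|\cos\vartheta|$. Write $\psi_k=\cos k\vartheta$. Then $g=\sum_{k\ge0}b_k\psi_k$, with $b_k=0$ for odd $k$ and $|b_k|=\frac4{\pi(k^2-1)}$ for even $k\ge2$.

We first find frequencies that the graph shifts away from $\Lambda$. With $a=2\arcsin(\epsilon/2)$, direct integration gives $\mathcal L_\epsilon\psi_k=\nu_k\psi_k$, where $\nu_0=0$ and
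$$
\nu_k=\frac{3a}{2\pi\epsilon^3}\Big(1-\frac{\sin ka}{ka}\Big).
$$
Since $a=\epsilon+\mathcal O(\epsilon^3)$, we have
$$
\nu_k=\frac{k^2}{4\pi}-\frac{k^4\epsilon^2}{80\pi}+\mathcal O(\epsilon)\qquad\text{for }k\le7\epsilon^{-1/2}.\tag{5}
$$
Let $m$ be an even integer in $[5\epsilon^{-1/2},6\epsilon^{-1/2}]$, and let $I_m=[\nu_m-1,\nu_m+1]$. By (5), $m^2/(4\pi)-\nu_m\in[2,6]$. The nearby gaps in $\Lambda$ have length at least $cm$, so $w=1$ on $I_m$.

We also have $\operatorname{dist}(\nu_k,I_m)\ge cm$ for all $k\ne m$. For $k=m\pm1$, this follows from (5). It extends to the other $k$ because $\nu_k$ increases while $ka\le\pi$ and is at least $c\epsilon^{-2}$ afterwards, whereas $\nu_m=\mathcal O(\epsilon^{-1})$. In particular, the intervals $I_m$ are disjoint.

By Lemma 4(b) and Hoeffding's inequality, with probability $1-\mathcal O(n^{-9})$,
$$
\|(\mathbf L_n-\nu_k)P_n\psi_k\|_n\le Ck\epsilon\quad\text{and}\quad\|P_n\psi_k\|_n\ge\tfrac12\qquad\text{for all }0\le k\le n .
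$$
Let $\Pi_m$ be the spectral projection of $\mathbf L_n$ onto $I_m$. Expanding in an eigenbasis, as in Lemma 5, gives
$$
\|(I-\Pi_m)P_n\psi_m\|_n\le Cm\epsilon\le\tfrac14,\qquad
\|\Pi_mP_n\psi_k\|_n\le\frac{Ck\epsilon}m\quad(k\le n,\ k\ne m).
$$
Using $\|P_n\psi_k\|_n\le1$ for $k>n$, we obtain
$$
\|\Pi_mP_ng\|_n\ge\frac{|b_m|}4-\frac{C\epsilon}m\sum_{k\le n}k|b_k|-\sum_{k>n}|b_k|
\ge c\epsilon-C\epsilon^{3/2}\log n-\frac Cn\ge\frac{c\epsilon}2 .
$$
There are at least $c\epsilon^{-1/2}$ choices of $m$, so
$$
\|w(\mathbf L_n)P_ng\|_n^2\ge\sum_m\|\Pi_mP_ng\|_n^2\ge c\,\epsilon^{3/2}.
$$
Finally, $(\log(n)/n)^{1/4}\asymp\epsilon^{5/4}$ when $d=1$, which gives the last assertion of (i). ∎

### D.2 The Proof of Part (ii)

Let $r=2d+2$, $R=(1+\mathcal L)^{-1}$ and $R_n=(I+\mathbf L_n)^{-1}$. This part uses two standard facts from elliptic theory.

First, Weyl's law gives $i\le C(1+\lambda_i)^{d/2}$, and elliptic regularity with Sobolev embedding gives $\|\phi_i\|_{C^3}\le C(1+\lambda_i)^{d/4+2}$. Therefore
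$$
(1+\lambda_i)^{-r}\|\phi_i\|_{C^3}\le Ci^{-3}.\tag{6}
$$

Second, $R$ is a pseudodifferential operator of order $-2$, so it is bounded between the Zygmund spaces $C^1_*\to C^3_*$ (Taylor, 2011, Chapter 13, §8). The Lipschitz functions embed continuously in $C^1_*$. A function $u\in C^3_*$ is $C^2$, and in the coordinates of Lemma 4 it satisfies
$$
|D^2u(z)+D^2u(-z)-2D^2u(0)|\le C|z|\,\|u\|_{C^3_*}.
$$

Lemma 4(a) remains true with the $C^3_*$ norm. Indeed, if $\|u\|_{C^3_*}=1$, the second-order Taylor remainder $Q$ satisfies $Q(z)=\mathcal O(|z|^2)$ and
$$
Q(z)+Q(-z)=\int_0^1(1-\tau)\,z^\top\big(D^2u(\tau z)+D^2u(-\tau z)-2D^2u(0)\big)z\,d\tau=\mathcal O(|z|^3).
$$
Hence $\int_{|z|<\epsilon}Q\,d\mu=\mathcal O(\epsilon^{d+3})$. This estimate was the only use of the third derivatives of $u$.

Now let $w$ be a filter of the network, and put $v(\lambda)=(1+\lambda)^rw(\lambda)$. We claim that each Lipschitz $f$ satisfies, with probability $1-\mathcal O(n^{-9})$,
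$$
\mathcal E(w,f)\le CB\epsilon\operatorname{Lip}(f).\tag{7}
$$
Since constants produce no error, we may assume that $f$ has mean zero and $\operatorname{Lip}(f)=1$. Put $u_j=R^jf$, so that $\|u_j\|_{C^3_*}\le C$ for $1\le j\le r$. The usual resolvent identity reads
$$
R_nP_nu_{j-1}-P_nu_j=R_n\big(P_n\mathcal Lu_j-\mathbf L_nP_nu_j\big).
$$
By Lemma 4 and $\|R_n\|\le1$, telescoping gives $\|R_n^rP_nf-P_nu_r\|_n\le C\epsilon$. Since $w(\mathbf L_n)=v(\mathbf L_n)R_n^r$ and $w(\mathcal L)f=v(\mathcal L)u_r$,
$$
\mathcal E(w,f)\le CB\epsilon+\mathcal E(v,u_r)\le CB\epsilon+\sum_i|\widehat f(i)|\,(1+\lambda_i)^{-r}\,\mathcal E(v,\phi_i).
$$
The eigenfunction expansions used here converge uniformly by (6).

With probability at least $1-2n^{-9}$, we have $\mathcal E(v,\phi_i)\le CB\epsilon\,i\,\|\phi_i\|_{C^3}$ for every $i$. For $i\le n$, this follows from (3) applied to $v/B$, with $n$ in place of $\kappa$. For $i>n$, it follows from the trivial bound $2B\|\phi_i\|_\infty$, because $i\epsilon\ge1$. By (6), the sum above is at most $CB\epsilon\sum_i i^{-2}$, which proves (7).

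Finally, (6) gives $\operatorname{Lip}(w(\mathcal L)g)\le CB[g]$ for all $g\in L^2$. Thus, for $t\ge1$,
$$
\operatorname{Lip}\big(f^{(t)}_k\big)\le CBA_{t-1}s_{t-1}\le CBA_0\cdots A_{t-1}s_0 .
$$
Apply Theorem 1 to the inputs and (7) to the finitely many hidden signals. This gives $\delta_t\le(C_\kappa+CB^2)\,\epsilon\,A_0\cdots A_{t-1}s_0$ for all $t<\ell$, and induction in (4) concludes the proof. ∎

### D.3 The Proof of Part (iii)

We use a standard density argument. The hidden signals belong to $L^2$, so their samples are defined almost surely. By (4), it suffices to show that $\mathcal E(w,f)\to0$ almost surely for each admissible $w$ and each $f\in L^2$. Let $g=\sum_{i\le N}\widehat f(i)\phi_i$. Then
$$
\mathcal E(w,f)\le\mathcal E(w,g)+\|P_n(f-g)\|_n+\|P_nw(\mathcal L)(f-g)\|_n .
$$
The first term tends to zero almost surely, by Theorem 1 and the Borel–Cantelli lemma. By the strong law of large numbers, each of the other two converges almost surely to a limit that is at most $\|f-g\|_{L^2}$. Letting $N\to\infty$ completes the proof. ∎
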